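# How Much CVaR Can Improve QAOA on the Ring of Disagrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barkoutsos et al. proposed training variational quantum algorithms on the Conditional Value-at-Risk (CVaR), the mean of the best $\alpha$-fraction of the samples. We determine how much this can achieve for noiseless depth-$p$ QAOA applied to MaxCut on an even cycle of length $n\ge 2p+2$, when the objective is evaluated exactly and minimized globally. For fixed $p$ and fixed $\alpha<1$, replacing the mean by CVaR multiplies the probability of sampling an optimal cut by $e^{\Theta(\sqrt n)}$, and we compute the constant in the exponent. For fixed $p$, an exponential gain requires an exponentially small $\alpha$. The largest probability attainable by any choice of angles is asymptotic to $2\cos^{(2p+2)n}\frac{\pi}{4p+4}$ as $n/p\to\infty$. Its decay rate is smaller than that obtained with the mean, but by at most 4.3%. We also find the minimum of CVaR, for all $p$ and $\alpha$, up to an additive $O(\sqrt{n/p})$.

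## 1 Introduction

The Quantum Approximate Optimization Algorithm (QAOA) [1] is usually trained on the expected cost, although only its best sample is returned. Barkoutsos et al. [2] proposed to use CVaR instead. They observed that it raises the probability of sampling an optimal solution, and recommended a level $\alpha$ independent of the number of qubits. Later work extended the experiments [3, 4] and proved inequalities relating CVaR to noise-free expectations [5] and to exponentially tilted objectives [6]. These results do not say how the gain scales with the size of the problem, or whether another objective could gain more.

Ref. [2] also argues that shallow QAOA states are "flat", and cites MaxCut on a cycle, the *ring of disagrees*, as an example. Its amplitude bound (Proposition 7.1 there) exceeds 1 on this example. Symmetry and locality, used as in [7], do better. Spins spaced $2p+1$ apart are independent and unbiased, so an optimal cut has probability at most $2^{1-\lfloor n/(2p+1)\rfloor}$. The optimal *mean* was settled only recently. Marwaha [8] and Kol et al. [9] proved the conjecture of [1] that QAOA leaves a fraction $1/(2p+2)$ of the edges uncut, matching the bound of [7, 10].

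In this paper we solve the corresponding problem for the whole lower tail, on even rings with $n\ge2p+2$. We prove a lower bound on CVaR for every depth and level, and construct trial states that match it up to $O(\sqrt{n/p})$. We then show that, for $e^{-cn/p}\le\alpha\le1/2$ and a small absolute constant $c$, every minimizer of CVaR samples an optimal cut more often than a minimizer of the mean, by a factor
$$\exp\Theta\Big(\sqrt{(n/p)\ln(1/\alpha)}\Big).$$
Finally, we determine the largest ground state probability over all angles, which limits every possible training objective. At fixed depth, a constant $\alpha$ thus yields a superpolynomial gain, and still misses the optimum by an exponential factor. All results concern exact objectives and global minimizers.

We use the fermionic description of Wang et al. [11] and the connection with quantum signal processing found in [8, 9]. Sums of Bernoulli variables are a known description of defects in the Ising chain [12]. The constant $\cos^N\frac{\pi}{2N}$ below is that of Lachance, Saff and Varga [13]. It is the maximum of $|A(0)|$ over polynomials of degree below $N$ that are bounded by 1 on the unit circle and vanish at 1. We prove the polynomial identities that we need, but claim no novelty for that extremal problem.

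Sections 2 and 3 review QAOA on the ring and CVaR. Section 4 constructs the extremal trial states. Section 5 analyzes CVaR optimization, Section 6 treats the ground state probability, and Section 7 concludes. The longer proofs are in the appendices.

## 2 QAOA on the Ring

Let $n$ be even, and let $H=\frac12\sum_{i=1}^n(1+\sigma_Z^i\sigma_Z^{i+1})$, with indices modulo $n$, count the uncut edges. With $B=\sum_i\sigma_X^i$ and $\theta=(\beta,\gamma)\in\mathbb R^{2p}$, the trial state is
$$|\psi(\theta)\rangle=e^{-i\beta_pB}e^{-i\gamma_pH}\cdots e^{-i\beta_1B}e^{-i\gamma_1H}|+\rangle^{\otimes n}.$$
Let $X=X(\theta)$ be the outcome of measuring $H$, and let $P(\theta)=\operatorname{Prob}(X=0)$.

For $n\le 2p$ one can reach $P(\theta)=1$ [8]. We therefore assume throughout that
$$p\ge1,\qquad N:=2p+2\le n,\qquad L:=n/N .$$
The constants $c,C>0$, and those in $O(\cdot)$, are absolute and may change from line to line.

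For a $2\pi$-periodic function $g$, write
$$\langle g\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}g(k)\,dk,\qquad \langle g\rangle_n=\frac1n\sum_{j=1}^n g\Big(\frac{(2j-1)\pi}n\Big).$$
The two averages agree on trigonometric polynomials of degree below $n$. For even $g$, the sum of $g$ over $K=\{\pi/n,3\pi/n,\dots,(n-1)\pi/n\}$ is $\frac n2\langle g\rangle_n$.

Put $\xi=\cos(k/2)$ and $y=\sin^2(k/2)$. Let $\mathcal A$ be the space of odd complex polynomials in $\xi$ of degree below $N$, regarded as functions of $k$. Equivalently, $\mathcal A$ consists of the even functions $\sum_{m\in M}a_me^{imk}$, where $M=\{-\frac{N-1}2,-\frac{N-3}2,\dots,\frac{N-1}2\}$. We use the norm $\|a\|^2=N\langle|a|^2\rangle$.

**Proposition 2.1.** *For every $\theta$ there is $a\in\mathcal A$ with $a(0)=1$ such that $X/2$ is distributed as a sum of independent Bernoulli variables with means $q(k)=|a(k)|^2$, $k\in K$. The functions $q$ that arise are exactly the functions $Q(\xi^2)$, where $Q$ is a real polynomial of degree below $N$ with*
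$$Q\le0\ \text{ on }(-\infty,0],\qquad 0\le Q\le1\ \text{ on }[0,1],\qquad Q\ge1\ \text{ on }[1,\infty).$$
*In particular, they form a convex set $\mathcal Q$.*

*Proof.* By [11] (see also [8, Appendix A]), the evolution takes place in an invariant subspace of $n/2$ qubits labelled by $K$. There the initial state is $|0\cdots0\rangle$, and
$$B=2\sum_{k\in K}\sigma_Z^k,\qquad H=\sum_{k\in K}(1+\cos k\,\sigma_Z^k+\sin k\,\sigma_X^k).$$
The $k$-th term of $H$ is $2V|0\rangle\langle0|V$, where $V=\xi\sigma_Z+\sqrt y\,\sigma_X$. The qubits evolve independently. Up to a phase independent of $k$, the amplitude of the eigenvalue 2 is
$$g(\xi)=\langle0|Ve^{-2i\beta_p\sigma_Z}Ve^{-i\gamma_p\sigma_Z}V\cdots e^{-2i\beta_1\sigma_Z}Ve^{-i\gamma_1\sigma_Z}V|0\rangle .$$
We have $iV=e^{i\pi\sigma_Z/4}We^{i\pi\sigma_Z/4}$ with $W=\xi+i\sqrt y\,\sigma_X$. Hence, up to a phase, $g$ is the top left entry of a product of $N-1$ copies of $W$ interleaved with arbitrary Z-rotations.

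By [14, Theorem 3], such entries are exactly the odd polynomials $g$ of degree at most $N-1$ for which $|g|^2+(1-\xi^2)|\tilde g|^2=1$ on $[-1,1]$, for some even polynomial $\tilde g$ of degree at most $N-2$. Thus $|g(1)|=1$, and we set $a=g/g(1)$.

In the variable $w=\xi^2$, the condition says that $Q(w)/w$ and $(1-Q(w))/(1-w)$ are squared moduli of complex polynomials of degree at most $p$. This holds exactly when both are polynomials that are nonnegative on $\mathbb R$. ∎

We call $q$ the *profile* of $\theta$, and $a$ its *amplitude*. Let $a_0=\frac1N\sum_{m\in M}e^{imk}$. The coefficients of $a-a_0$ sum to zero, so
$$\mathbb E[X]=n\langle q\rangle=L\,(1+\|a-a_0\|^2).\tag{1}$$
The profile $q_0=a_0^2$ is attainable [8, 9]. All minimizers of the mean therefore have this profile, and share one ground state probability $P_{\rm mean}$. We write $P_{\max}=\max_\theta P(\theta)$.

## 3 CVaR Optimization

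For $\alpha\in(0,1]$, let
$$\mathrm{CVaR}_\alpha(X)=\frac1\alpha\int_0^\alpha F_X^{-1}(u)\,du,$$
where $F_X^{-1}$ is the quantile function. This is the large-sample limit of the estimator used in [2]. It vanishes exactly when $P(\theta)\ge\alpha$.

We need two standard facts. If $S$ is a bounded integer-valued variable with distribution function $G$, then [15]
$$\mathrm{CVaR}_\alpha(S)=\max_{r\in\mathbb Z}\Psi_r,\qquad \Psi_r=r-\frac{\mathbb E(r-S)_+}{\alpha},\qquad \Psi_{r+1}-\Psi_r=1-\frac{G(r)}\alpha.\tag{2}$$
Jensen's inequality gives, for $s>0$ (see [6, Theorem 7]),
$$s\,\mathrm{CVaR}_\alpha(X)\ge-\ln\mathbb E[e^{-sX}]-\ln(1/\alpha).\tag{3}$$

## 4 Extremal Trial States

Let $T=T_N$ and $U=U_{N-1}$ be Chebyshev polynomials of the first and second kind. For $0\le\varphi\le\varphi_*:=\pi/(2N)$, put $\rho=\cos\varphi$ and
$$a_\varphi(k)=\frac{U(\rho\xi)}{U(\rho)},\qquad q_\varphi=a_\varphi^2,\qquad \tau=\sin^2N\varphi,\qquad f_\varphi=1-\tau q_\varphi .$$
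At $\varphi=0$ this agrees with the earlier definition of $a_0$. We also set
$$s=-\ln\cos N\varphi,\qquad x(\varphi)=\frac{\tan\varphi}{\tan N\varphi},$$
so that $\tau=1-e^{-2s}\le 2s$. Lemma A.1 shows that $q_\varphi\in\mathcal Q$ and that
$$q_\varphi\le(1+N^2y/5)^{-1}.\tag{4}$$

**Proposition 4.1.** *For $\varphi\in[0,\varphi_*]$ and every $d\in\mathcal A$ with $d(0)=0$,*
$$\langle\ln f_\varphi\rangle=2N\ln\cos\varphi,\qquad \langle d\,a_\varphi/f_\varphi\rangle=0 .$$

*Proof.* Assume first that $\varphi<\varphi_*$. Define
$$b(k)=T(\rho\xi)-i\rho\sin(k/2)\,U(\rho\xi).$$
The identity $T(w)^2+(1-w^2)U(w)^2=1$ gives
$$|b|^2=1-\sin^2\varphi\;U(\rho\xi)^2=f_\varphi\ge1-\tau>0 .$$
With $z=e^{ik}$, the function $A(z)=z^{N/2}b$ is a polynomial. The leading coefficients of $T$ and $U$ give $A(0)=\rho^N$.

At $\varphi=0$ we have $A=1$, and no zero crosses the unit circle as $\varphi$ increases. Hence $A$ has no zero in the closed disk. The mean value property of $\ln|A|$ proves the first identity.

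Next write $d=\sin(k/2)\,\tilde d$, where $\tilde d$ is a trigonometric polynomial of degree at most $N/2-1$. Then
$$2i\rho\,U(\rho)\,\frac{d\,a_\varphi}{f_\varphi}=\frac{\tilde d\,(\bar b-b)}{|b|^2}=\frac{\tilde d}{b}-\frac{\tilde d}{\bar b}.$$
The function $\tilde d/b=z^{N/2}\tilde d/A$ is analytic in the disk and vanishes at $z=0$, so its average is zero. The same applies to the complex conjugate of $\tilde d/\bar b$.

The case $\varphi=\varphi_*$ follows by dominated convergence, using (4) and the double zero of the even function $d$ at $0$. ∎

For any profile $q=|a|^2$, put $d=a-a_\varphi$. Then $q-q_\varphi=|d|^2+2a_\varphi\operatorname{Re}d$. Concavity of the logarithm gives
$$\langle\ln(1-\tau q)\rangle\le\langle\ln f_\varphi\rangle-\tau\Big\langle\frac{q-q_\varphi}{f_\varphi}\Big\rangle\le2N\ln\cos\varphi-\frac{\tau\|d\|^2}{N}.\tag{5}$$
The next statement transfers these relations to a finite ring, uniformly in the depth.

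**Proposition 4.2.** *Let $q=|a|^2$ be a profile, let $\varphi\in[0,\varphi_*]$, and put $\delta=\|a-a_\varphi\|$. Then*
$$n\langle(q-q_\varphi)/f_\varphi\rangle_n\ge L\delta^2-C\delta,\tag{6}$$
$$\tfrac n2\langle\ln(1-q_\varphi)\rangle_n=\tfrac n2\langle\ln(1-q_\varphi)\rangle+\ln2+O(e^{-cL}).\tag{7}$$
*For $\varphi=\varphi_*$, the constant $C$ in (6) can be replaced by $Ce^{-cL}$. For $0<\varphi<\varphi_*$,*
$$\tfrac n2\langle\ln f_\varphi\rangle_n=nN\ln\cos\varphi+O(s),\qquad n\Big\langle\frac{(1-\tau)q_\varphi}{f_\varphi}\Big\rangle_n=nx(\varphi)+O(1).\tag{8}$$

The proof is in Appendix A. Since $\ln\mathbb E[e^{-sX}]=\frac n2\langle\ln(1-\tau q)\rangle_n$, concavity together with (6) and (8) yields, for $0<\varphi<\varphi_*$,
$$\ln\mathbb E[e^{-sX}]\le nN\ln\cos\varphi+Cs-\tfrac14\tau L\delta^2.\tag{9}$$
The profile $q_\varphi$ attains this bound up to $O(s)$. It therefore optimizes the Gibbs objective of [16] at inverse temperature $s$, to this accuracy.

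## 5 Analysis of CVaR Optimization

### 5.1 The optimal value

Define $R(\varphi)=-N\ln\cos\varphi-s\,x(\varphi)$, and extend $x$ and $R$ continuously to $[0,\varphi_*]$. Since $\sin2N\varphi<N\sin2\varphi$, the function $x$ decreases strictly from $1/N$ to $0$. Differentiation gives $dR=-s\,dx$. Hence $R$ increases strictly from $0$ to
$$R_*=-N\ln\cos\frac{\pi}{2N}.$$

**Proposition 5.1.** *Let $\alpha\in(0,1]$, and let $\varphi$ solve $nR(\varphi)=\min\{\ln(1/\alpha),\,nR_*\}$. Then*
$$nx(\varphi)-C\ \le\ \min_\theta\mathrm{CVaR}_\alpha(X(\theta))\ \le\ nx(\varphi)+C\sqrt L .$$

*Proof.* The lower bound follows from (1) if $\varphi=0$, and is trivial if $\varphi=\varphi_*$. Otherwise, substitute (9) into (3).

For the upper bound, put $x'=x(\varphi)+C_0\sqrt L/n$, with $C_0$ to be chosen. If $nx'\ge L-\sqrt L$, use $q_0$, whose CVaR is at most its mean $L$.

Otherwise $x'=x(\varphi')$ for some $0<\varphi'<\varphi$. Let $s',\tau'$ correspond to $\varphi'$. From $Nx'\ge\cos N\varphi'\ge1-s'$ we get $s'\sqrt L\ge1$.

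Take the profile $q_{\varphi'}$ and reweight the law of $X$ by $e^{-s'X}$. The Bernoulli variables remain independent, with means $(1-\tau')q_{\varphi'}/f_{\varphi'}$. By (8), the reweighted $X$ has mean $nx'+O(1)$. Its variance is at most twice its mean, so it lies within $C_1\sqrt L$ of $nx'$ with probability at least $1/2$. Undoing the reweighting and using (8) again,
$$\operatorname{Prob}(X\le nx'+C_1\sqrt L)\ge\tfrac12\exp\big(-nR(\varphi')-C_2s'\sqrt L\big),$$
where $C_1,C_2$ do not depend on $C_0$.

The relation $dR=-s\,dx$ gives
$$\ln(1/\alpha)\ge nR(\varphi)\ge nR(\varphi')+C_0s'\sqrt L.$$
For $C_0=C_2+1$, the probability above is therefore at least $\alpha$. Hence $\mathrm{CVaR}_\alpha(X)\le nx'+C_1\sqrt L$. ∎

The curve $(R(\varphi),x(\varphi))$ describes the trade-off between the probability of a cut and its quality. The result of [8, 9] is its endpoint $\varphi=0$.

### 5.2 The gain over the mean

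We now turn to the probability of an optimal sample, which is the figure of merit in [2]. Let $\Phi$ be the standard normal distribution function, and set
$$h(\alpha)=\frac{\Phi'(\Phi^{-1}(\alpha))}{\alpha},\qquad v=\frac{N^2-1}{12},\qquad \kappa_N=\sqrt{\frac6{N^2-1}}\,\Big\langle\frac{a_0(a_0''+va_0)}{1-a_0^2}\Big\rangle .$$
Recall that $h(\alpha)\sim\sqrt{2\ln(1/\alpha)}$ as $\alpha\to0$.

**Proposition 5.2.** *Let $\theta_\alpha$ be any global minimizer of $\mathrm{CVaR}_\alpha(X(\theta))$.*

*(i) We have $c\le\kappa_N\le C$. Along any sequence $(n,p,\alpha)$ with $\alpha$ bounded away from 1 and $\ln(1/\alpha)=o(L)$,*
$$\ln\frac{P(\theta_\alpha)}{P_{\rm mean}}=(1+o(1))\,\kappa_N\,h(\alpha)\sqrt L .$$

*(ii) For all $\alpha\le1/2$, this logarithm is at most $C\sqrt{L\ln(1/\alpha)}$. If also $\alpha\ge e^{-cL}$, it is at least $c\sqrt{L\ln(1/\alpha)}$.*

The proof is in Appendix B. The intuition is that CVaR is approximately the mean minus $h(\alpha)$ standard deviations. This correction moves the optimal amplitude by a distance of order $h(\alpha)/\sqrt L$. The mean is stationary and changes only to second order. The extensive quantity $\ln P$ changes to first order, and we show that the change is positive at every depth.

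The constant is small. For $p=1$, evaluating the integral gives $\kappa_4\approx0.050$, so at $\alpha=0.1$ the logarithm of the gain is asymptotically about $0.044\sqrt n$.

## 6 On the Ground State Probability of QAOA

We now bound what any training objective can achieve. Let $R_{\rm mean}=-\frac12\langle\ln(1-q_0)\rangle$.

**Proposition 6.1.** *For all $p\ge1$ and all even $n\ge N=2p+2$,*
$$\ln P_{\max}=\ln2-nR_*+O(e^{-cL}),\qquad \ln P_{\rm mean}=\ln2-nR_{\rm mean}+O(e^{-cL}).$$
*The two rates satisfy*
$$0.957\,R_{\rm mean}\le R_*\le R_{\rm mean}-c/N .$$

*Proof.* We have $\ln P=\frac n2\langle\ln(1-q)\rangle_n$, so (7) gives the formula for $P_{\rm mean}$. By (7) and Proposition 4.1, the profile $q_*=q_{\varphi_*}$ attains the stated value of $\ln P_{\max}$. By the stronger form of (6), any other profile exceeds its $\ln P$ by at most
$$-\frac n2\Big\langle\frac{q-q_*}{1-q_*}\Big\rangle_n\le\frac12\big(Ce^{-cL}\delta-L\delta^2\big)=O(e^{-cL}).$$

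Next, (5) gives $R_{\rm mean}-R_*\ge\|a_0-a_{\varphi_*}\|^2/(2N)$. We have $-a_0''(0)=v$ and
$$-a_{\varphi_*}''(0)=\tfrac14\cot^2\varphi_*\ge N^2/\pi^2-\tfrac14.$$
These differ by at least $N^2/200$. Since $|d''(0)|\le N^2\|d\|$ on $\mathcal A$, it follows that $\|a_0-a_{\varphi_*}\|\ge1/200$.

Finally, $R_{\rm mean}=\sum_{r\ge1}\langle q_0^r\rangle/(2r)$. Here $\langle q_0^r\rangle$ is the probability that $2r$ independent uniform elements of $M$ sum to zero. It equals $1/N$ for $r=1$. Mattner and Roos [17] show that, for $j\ne2$, every point probability of a sum of $j$ such elements is below $\sqrt{6/(\pi j(N^2-1))}$. For $N\ge4$ we obtain
$$NR_{\rm mean}\le\frac12+\sqrt{\frac3{4\pi}}\;\frac{\zeta(3/2)-1}{\sqrt{1-N^{-2}}}\le1.288+\frac{0.42}{N^2}.$$
On the other hand, $-\ln\cos u\ge u^2/2+u^4/12$ gives $NR_*\ge1.2337+0.5/N^2$. The two bounds imply $R_*\ge0.957R_{\rm mean}$. ∎

For $p=1$, the bases of the exponentials are $e^{-R_*}=\cos^4(\pi/8)\approx0.7286$ and $e^{-R_{\rm mean}}\approx0.7225$. The light cone bound gives only $2^{-1/3}\approx0.7937$. For large $p$, the true rate $R_*\sim\pi^2/(16p)$ exceeds the light cone rate by the factor $\pi^2/(8\ln2)\approx1.78$.

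CVaR reaches this limit at $\alpha=P_{\max}$, where every minimizer has $P(\theta)=P_{\max}$. At fixed depth, Proposition 5.2 shows that an exponentially small level is necessary for any improvement of the decay rate.

Proposition 6.1 also determines the depth at which CVaR can reach the ground state energy. Suppose that $\alpha\to0$ and $\ln(1/\alpha)=o(n)$. Since $P_{\max}$ is nondecreasing in $p$, the least depth with $\min_\theta\mathrm{CVaR}_\alpha=0$ is
$$p=(1+o(1))\,\frac{\pi^2n}{16\ln(1/\alpha)} .$$

## 7 Conclusions

On the even ring at fixed depth, CVaR with a constant level raises the ground state probability by a factor $e^{\Theta(\sqrt n)}$. A suitable exponentially small level raises it by $e^{\Theta(n)}$ and attains the optimum over all angles. No objective lowers the decay rate by more than 4.3%, so a larger reduction requires a deeper or different circuit.

We have not analyzed sampling error or the classical optimizer. The proofs use the free-fermion structure of the ring, and we do not know whether the square-root law holds on graphs of higher degree.

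## A Proof of Proposition 4.2

**Lemma A.1.** *For $\varphi\in[0,\varphi_*]$, we have $q_\varphi\in\mathcal Q$, and (4) holds. On $[0,\pi]$, the function $q_\varphi$ decreases from 1 to its first zero and is at most $1/2$ afterwards.*

*Proof.* Factoring $U$ gives
$$q_\varphi=(1-y)\prod_{j=1}^p(1-y/y_j)^2,\qquad y_j=1-\frac{\cos^2(j\pi/N)}{\rho^2},$$
where $0<y_1<\dots<y_p$ and $y_1\le\pi^2/N^2$. As a polynomial in $y=1-\xi^2$, this is at least 1 for $y\le0$ and at most 0 for $y\ge1$. On $[0,y_1]$ it is decreasing, and
$$q_\varphi\le(1-y/y_1)^2\le(1+2y/y_1)^{-1}.$$

For $y\in[y_1,1]$, write $\rho\xi=\cos u$. Then $\sin^2u\ge\max\{y,\sin^2(\pi/N)\}$. Also $|U(\cos u)|\le1/\sin u$, and $U(\rho)\ge U(\cos\varphi_*)=1/\sin\varphi_*$. Hence
$$1/q_\varphi\ge\max\{4N^2y/\pi^2,\,2\}\ge1+2N^2y/\pi^2 .$$
Since $2/\pi^2>1/5$, (4) holds in both ranges. Proposition 2.1 now gives $q_\varphi\in\mathcal Q$. ∎

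For $|k|\le\pi$, let $\omega=\min\{1,N|k|\}$. From (4),
$$\|a_\varphi\|\le C,\qquad 1-q_\varphi\ge c\,\omega^2.$$
For $d\in\mathcal A$, the Fourier expansion gives
$$|d^{(r)}|\le N^r\|d\|,\qquad \langle|d'|^2\rangle\le N^2\langle|d|^2\rangle.$$
If $d(0)=0$, evenness then gives $|d|\le\omega^2\|d\|$.

Let $\operatorname{TV}$ denote total variation over a period. We will use the elementary bound
$$n\,|\langle g\rangle_n-\langle g\rangle|\le\operatorname{TV}(g).\tag{10}$$

**Lemma A.2.** *Let $d,b\in\mathcal A$ with $d(0)=0$, and let $\varphi\in[0,\varphi_*]$.*

*(a) $|d|/(1-q_\varphi)\le C\|d\|$, and $n\langle|db|/(1-q_\varphi)\rangle_n\le CL\|d\|\|b\|$.*

*(b) For monotone $F\in C^1[0,1]$, $\ \operatorname{TV}(F\circ q_\varphi)\le2|F(1)-F(0)|+C\max_{[0,1/2]}|F'|$.*

*(c) For $\lambda\in[0,1]$, $\ \operatorname{TV}\big(d\,a_\varphi/(1-\lambda q_\varphi)\big)\le C\|d\|$.*

*Proof.* (a) The first bound follows from the estimates above. It handles the at most $2L$ nodes with $|k|\le1/N$. At the other nodes $1-q_\varphi\ge c$, and we apply Cauchy–Schwarz.

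(b) Use monotonicity up to the first zero of $q_\varphi$. Beyond it, use $q_\varphi\le1/2$ and $\langle|q_\varphi'|\rangle\le2\|a_\varphi\|^2$.

(c) First let $\lambda=1$. On $|k|\ge1/N$, the derivative is at most $C(|d'||a_\varphi|+|d||a_\varphi'|)$. Its integral is $O(\|d\|)$ by Cauchy–Schwarz.

On $|k|\le1/N$, write the function as $a_\varphi D/E$, where
$$D=\frac{d}{k^2}=\int_0^1(1-u)\,d''(uk)\,du,\qquad E=\frac{1-q_\varphi}{k^2}=-\int_0^1(1-u)\,q_\varphi''(uk)\,du .$$
Then $|D|\le N^2\|d\|$, $|D'|\le N^3\|d\|$, $E\ge cN^2$ and $|E'|\le CN^3$. The derivative is thus $O(N\|d\|)$, on an interval of length $2/N$.

For $\lambda<1$, multiply by $(1-q_\varphi)/(1-\lambda q_\varphi)$. This factor lies in $[0,1]$ and has total variation $O(1)$ by (b). The product rule and (a) finish the proof. ∎

**Proof of (6).** Put $d=a-a_\varphi$. Since $f_\varphi\le1$, we have $n\langle|d|^2/f_\varphi\rangle_n\ge L\delta^2$. The cross term $n\langle d\,a_\varphi/f_\varphi\rangle_n$ is $O(\delta)$ by Proposition 4.1, (10) and Lemma A.2(c).

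**Proof of (8).** The first formula follows from Proposition 4.1, (10) and Lemma A.2(b) with $F(w)=\ln(1-\tau w)$.

For the second, (5) shows that for $u\in(0,\varphi_*)$,
$$\langle\ln(1-q_\varphi\sin^2Nu)\rangle\le2N\ln\cos u,$$
with equality at $u=\varphi$. The derivatives in $u$ agree there, which gives $\langle(1-\tau)q_\varphi/f_\varphi\rangle=x(\varphi)$. Now apply (10) and Lemma A.2(b) with $F(w)=(1-\tau)w/(1-\tau w)$.

**The exponentially small errors.** We first find an absolute $\eta>0$ with two properties. In the strip $|\operatorname{Im}k|\le\eta/N$, the only zeros of $1-q_\varphi$ are the double zeros at $2\pi\mathbb Z$. On the boundary of the strip, $|1-q_\varphi|\ge c$.

The bounds $|q_\varphi^{(r)}|\le CN^r$, $r\le3$, remain valid for $|\operatorname{Im}k|\le1/N$. Hence $|E|\ge cN^2$ on a disk $|k|\le2\eta_1/N$, for a small absolute $\eta_1$. For real $k$ with $\eta_1/N\le|k|\le\pi$, we have $1-q_\varphi\ge c\eta_1^2$. An imaginary shift of at most $\eta/N$ changes this value by $O(\eta)$. Taking $\eta$ sufficiently small compared with $\eta_1^2$ gives both properties.

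For smooth periodic $g$ with Fourier coefficients $\hat g$,
$$\langle g\rangle_n-\langle g\rangle=\sum_{j\ne0}(-1)^j\hat g(jn).\tag{11}$$
The function $g=d\,a_\varphi/(1-q_\varphi)$ is analytic in the strip. By Cauchy–Schwarz and Parseval, its mean modulus on each boundary line is $O(\delta/N)$. Shifting the contour gives $|\hat g(m)|\le C(\delta/N)e^{-\eta|m|/N}$. At $\varphi=\varphi_*$, the cross term in (6) is therefore $O(L\delta e^{-\eta L})=O(\delta e^{-cL})$.

To prove (7), take $g=\ln((1-q_\varphi)/y)$. Its derivative
$$g'=-\frac{q_\varphi'}{1-q_\varphi}-\cot\frac k2$$
is analytic in the strip. For $m>0$, evaluate $\langle g'e^{imk}\rangle$ on the upper boundary line. There the cotangent is a power series in $e^{ik}$ and contributes nothing, while the first term has mean modulus $O(1)$.

As $g$ is even, $|\hat g(m)|\le Ce^{-\eta|m|/N}/|m|$ for all $m\neq 0$. By (11), $n(\langle g\rangle_n-\langle g\rangle)=O(e^{-\eta L})$. Finally, $\prod_{z^n=-1}|1-z|=2$ gives $n(\langle\ln y\rangle_n-\langle\ln y\rangle)=2\ln2$. This proves (7). ∎

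## B Proof of Proposition 5.2

Put $\chi=(a_0''+va_0)/N^2$. Then $\chi\in\mathcal A$, $\chi(0)=0$ and $\|\chi\|\le C$.

**Lemma B.1.** *As $\tau\to0$, $\ \|a_\varphi-a_0+\tau\chi\|=O(\tau^2)$, uniformly in $N$.*

*Proof.* Let $\mathcal D=\xi\,d/d\xi$. The polynomials $T_1,T_3,\dots,T_{N-1}$ form an orthogonal basis of $\mathcal A$ with equal norms, and
$$\mathcal DT_j=j(T_j+2T_{j-2}+\dots+2T_1).$$
Thus $\mathcal D$ has operator norm at most $N^2$.

Let $\nu=-\ln\rho=(\tau+O(\tau^2))/(2N^2)$. The function $a_\varphi$ is $e^{-\nu\mathcal D}a_0$ divided by its value at $k=0$. Therefore, in norm,
$$a_\varphi=a_0-\nu\big(\mathcal Da_0-(\mathcal Da_0)(0)\,a_0\big)+O(\tau^2).$$
The equation $(1-\xi^2)U''-3\xi U'+(N^2-1)U=0$ reads $\mathcal Da_0=2a_0''+6va_0$ in the variable $k$. In particular $(\mathcal Da_0)(0)=4v$. Substitution proves the lemma. ∎

**Lemma B.2.** *Consider a sequence of sums $S$ of independent Bernoulli variables, with mean $\mu$, variance $\sigma^2$ and distribution function $G$. Let $\alpha$ be bounded away from 1, with $\ln(1/\alpha)=o(\sigma^2)$. Let $t$ be the least integer with $G(t)\ge\alpha$. Then, for each fixed integer $j$,*
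$$\ln\frac{G(t+j)}{G(t+j-1)}=(1+o(1))\frac{h(\alpha)}\sigma .$$

*Proof.* The sequence $G$ is log-concave, being a convolution of log-concave sequences. Let $g$ be the concave, piecewise linear interpolation of $\ln G$. If concave functions converge on an open interval to a differentiable function, their slopes converge locally uniformly. Note that $\sigma\to\infty$. By passing to subsequences, we may assume that $\alpha$ converges.

Suppose the limit is positive. The central limit theorem gives $g(\mu+\sigma z)\to\ln\Phi(z)$ and $(t-\mu)/\sigma-\Phi^{-1}(\alpha)\to0$. Convergence of the slopes proves the claim.

Suppose $\alpha\to0$, and put $w=\sqrt{2\ln(1/\alpha)}$, so that $1\ll w\ll\sigma$. For $|u|\le1$,
$$\ln\mathbb E[e^{u(S-\mu)}]=\sigma^2\big(u^2/2+O(|u|^3)\big).$$
The Gärtner–Ellis theorem gives $w^{-2}g(\mu+\sigma wz)\to-z^2/2$ for $z<0$. Hence $(t-\mu)/(\sigma w)\to-1$, and the slopes of $g$ near $t$ are $(1+o(1))w/\sigma$. Finally, $h(\alpha)\sim w$. ∎

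We now prove part (i). Its hypotheses imply $L\to\infty$. Let $q=|a|^2$ be the profile of $\theta_\alpha$.

**Step 1: $\|a-a_0\|\to0$.** Choose $\varphi$ so that $s=\sqrt{\ln(1/\alpha)/L}$, which tends to zero. The minimum of CVaR is at most $L$. Thus (3) and (9) give
$$1\ge\frac{-N^2\ln\cos\varphi}{s}-s-\frac CL+\frac{\tau}{4s}\|a-a_\varphi\|^2 .$$
The first term on the right tends to 1, and $\tau/s\to2$. Hence $\|a-a_\varphi\|\to0$, and Lemma B.1 gives the claim.

By Cauchy–Schwarz, $n\langle|q-q_0|\rangle_n=o(L)$. Since $\langle q_0^2\rangle=(2N^2+1)/(3N^3)$, the variance of $S=X/2$ is $(1+o(1))\sigma_0^2$, where
$$\sigma_0^2=\tfrac n2\langle q_0(1-q_0)\rangle=L(1-N^{-2})/6 .$$

**Step 2: locating the minimizer.** From now on, choose $\varphi$ so that $\tau=h(\alpha)/\sigma_0$. Then $\tau\to0$ and $\tau L\to\infty$. We show that $\delta=\|a-a_\varphi\|=o(\tau)$.

Lemma B.2 applies to $S$. It gives $G(t+1)>G(t)\ge\alpha$, so the maximum in (2) can be attained only at $t$ or $t+1$. The segment from $q$ to $q_\varphi$ lies in $\mathcal Q$. By minimality of $q$, some $r\in\{t,t+1\}$ is such that $\Psi_r$ has nonnegative derivative at $q$ along this segment.

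Let $G_k$ be the distribution function of $S$ with the $k$-th summand removed. Then $\partial\Psi_r/\partial q(k)=G_k(r-1)/\alpha$, and so
$$\sum_{k\in K}G_k(r-1)\,\big(q(k)-q_\varphi(k)\big)\le0.\tag{12}$$
We have $G(j)=(1-q(k))G_k(j)+q(k)G_k(j-1)$. Log-concavity of $G_k$ therefore implies
$$\frac{G(r-2)}{G(r-1)}\le\frac{G_k(r-2)}{G_k(r-1)}\le\frac{G(r-1)}{G(r)}.$$
Denote the middle ratio by $1-\tau_k$. Lemma B.2 shows that $\tau_k=(1+o(1))\tau$, uniformly in $k$. Since $G(r-1)=G_k(r-1)(1-\tau_kq(k))$, inequality (12) becomes
$$\sum_{k\in K}\frac{q(k)-q_\varphi(k)}{1-\tau_kq(k)}\le0 .$$

By Step 1 and Lemma B.1, $\max_k|q-q_\varphi|\to0$. The weights in this sum thus differ from $1/f_\varphi$ by $o(\tau)$, uniformly in $k$. Using (6) and Cauchy–Schwarz,
$$L\delta^2-C\delta\le n\Big\langle\frac{q-q_\varphi}{f_\varphi}\Big\rangle_n\le o(\tau)\,n\langle|q-q_\varphi|\rangle_n\le o(\tau)\,L\delta .$$
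Hence $\delta\le o(\tau)+C/L=o(\tau)$.

**Step 3: the ground state probability.** By Step 2 and Lemma B.1, $d=a-a_0$ satisfies $\|d+\tau\chi\|=o(\tau)$. Put
$$Y=\frac{q-q_0}{1-q_0}=\frac{2a_0\operatorname{Re}d+|d|^2}{1-q_0}.$$
Lemma A.2(a) gives $\max|Y|=O(\tau)$ and $n\langle|Y|\rangle_n=O(\tau L)$. It also allows us to replace $d$ by $-\tau\chi$ and to drop $|d|^2$, at a cost of $o(\tau L)$. Therefore
$$\ln\frac{P(\theta_\alpha)}{P_{\rm mean}}=\frac n2\langle\ln(1-Y)\rangle_n=n\tau\Big\langle\frac{a_0\chi}{1-q_0}\Big\rangle_n+o(\tau L).$$
By (10) and Lemma A.2(c), this equals $\tau L\,(J_N+o(1))$, where
$$J_N=N\Big\langle\frac{a_0\chi}{1-q_0}\Big\rangle .$$
The definitions give $\tau LJ_N=\kappa_Nh(\alpha)\sqrt L$. It remains to show that $c\le J_N\le C$.

**Step 4: the sign of the gain.** The upper bound follows from Lemma A.2(a), on dividing by $L$ and letting $n\to\infty$.

For the lower bound, let $\pi_j$ be the law of a sum of $j$ independent uniform elements of $M$. Expanding $1/(1-q_0)$, which is justified by dominated convergence, gives
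$$J_N=\frac1{N^2}\sum_{r\ge1}\ \sum_{m\in M}(v-m^2)\,\pi_{2r-1}(m).$$
Each $\pi_j$ is symmetric and log-concave, hence nonincreasing in $|m|$. Also $\sum_{m\in M}(v-m^2)=0$. By Chebyshev's sum inequality, every inner sum is nonnegative.

On $M$ we have $\pi_3(m)=N^{-3}\big(\tfrac{3N^2+1}4-m^2\big)$. Keeping only the term $r=2$,
$$J_N\ge\frac1{N^5}\sum_{m\in M}(m^2-v)^2=\frac{(N^2-1)(N^2-4)}{180N^4}\ge\frac1{256}.$$
This proves (i).

**Part (ii).** Part (i) holds along every admissible sequence. There is therefore an absolute $c>0$ such that, whenever $e^{-cL}\le\alpha\le1/2$, the logarithmic gain lies between one half and twice $\kappa_Nh(\alpha)\sqrt L$. In this range $h(\alpha)=\Theta(\sqrt{\ln(1/\alpha)})$, which gives both bounds.

If $\alpha<e^{-cL}$, we use Proposition 6.1, whose proof does not depend on this appendix:
$$\ln\frac{P(\theta_\alpha)}{P_{\rm mean}}\le-\ln P_{\rm mean}\le CL\le C\sqrt{L\ln(1/\alpha)}.\qquad∎$$
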